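\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf The Price of the Link Function in Generalized Bayesian Additive Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized BART passes a sum of trees through a link function to model an exponential family response. We quantify how the choice of link affects its posterior concentration rate, with a geometric prior on the number of trees. Suppose that $n$ observations follow a generalized linear model with $q$ independent uniform covariates, whose coefficients have comparable sizes and a fixed Euclidean norm. Under regularity conditions on the family, the true link gives the Hellinger rate $(q/n)^{1/3}\log n$. For an analytic class of wrong links, which includes confusing probit with logit or log with softplus, we prove matching upper and lower bounds of order $\min\{1,\sqrt{q!}/n\}^{1/3}$, up to factors $n^{o(1)}$. For $q=o(\log n)$ we find the exact exponent for every coefficient vector. When $n=q^\kappa$, the posterior is consistent if the map between the two link scales is a polynomial of degree below $\kappa$, and inconsistent unless it is a polynomial of degree at most $\kappa$. In particular, probit BART is inconsistent for such a logistic regression at every polynomial sample size. A simple prior on the link restores the rate $(q/n)^{1/3}n^{o(1)}$. The negative results rest on new lower bounds for the size of arbitrary ensembles of axis-parallel trees.
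\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian additive regression trees (BART) are applied to non-Gaussian responses through a link function. \citet{chipman} use the probit link for binary data, \citet{murray} uses log-linear models for counts and categories, and \citet{linero} and \citet{saha} treat general response distributions. Following \citet{saha}, we refer to the exponential family model as G-BART.

Near-minimax posterior concentration is known for Bayesian forests over H\"older, additive and anisotropic classes \citep{rvdp,ly,rs,jeong}. In extending this theory to exponential families, \citet{saha} raised the possibility that the rate depends on the link. The sufficient conditions of that paper cover the softplus link for Poisson data but not the log link, while its simulations show no significant difference between them. There is a natural argument that no difference should exist: a forest can approximate any function, so it can absorb a change of scale. But the link also decides which regression functions are additive. A model with no interactions on one scale usually has interactions of every order on another, and the forest has to estimate them.

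We compute the cost of doing so. Our main test case is a generalized linear model (GLM) with $q$ independent uniform covariates and a coefficient vector $b$ of unit length. The number of trees has a geometric prior, so the forest can grow as needed.

Firstly, we find the exact rate under a wrong link, up to factors $n^{o(1)}$. The result holds under an analyticity condition that covers the pairs probit/logit and log/softplus, in either order. When the coefficients have comparable sizes, the comparison is
\[
\text{true link: }\ \Big(\frac qn\Big)^{1/3}\ \text{or faster},
\qquad
\text{wrong link: }\ \min\Big\{1,\frac{\sqrt{q!}}{n}\Big\}^{1/3}.
\]
Thus the link does not affect the exponent while $q\log q=o(\log n)$. It then reduces the exponent linearly in $q\log q/\log n$, and the exponent reaches zero at $q!=n^2$. At that dimension the true link still gives $n^{-1/3}$ up to logarithms.

Secondly, we consider polynomial sample sizes $n=q^\kappa$, again with coefficients of comparable size. The threshold for consistency is $\kappa=d$, where $d$ is the polynomial degree of the map from the true link scale to the working one. For the pairs above $d=\infty$, so no polynomial sample size suffices.

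Finally, we show that this cost can be avoided. A one-dimensional prior on the link recovers the true-link rate bound, up to $n^{o(1)}$, for all $q\le n$.

The closest earlier lower bounds are those of \citet{tan}, for a single tree fitted to an additive model, and of \citet{heo}, who show that axis-parallel BART need not adapt to a rotated one-dimensional function. Like \citet{heo}, we combine an approximation lower bound with posterior control of the number of leaves. Our approximation bounds track the dimension and allow arbitrary depths and step heights. They also rule out approximation in measure, which is needed because the Hellinger loss is bounded. On the positive side, rates of order $n^{-1/3}$ up to logarithms are known in fixed dimension for several tree-type estimators under mixed smoothness \citep{fang,ki,mccartan}. Our upper bound uses the same kind of smoothness, through the sparse grids of \citet{smolyak}, and our lower bound locates the dimension at which this rate is lost. The degree threshold parallels the polynomial barrier for kernel methods of \citet{ghorbani}. A forest chooses its features from the data, so a different proof is required. Ours uses random restrictions, an idea from circuit complexity \citep{fss}. That an unknown link need not slow additive regression in fixed dimension is due to \citet{horowitz}.

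Section \ref{sec:prior} describes the model and the prior, and Section \ref{sec:conc} defines the rates. Section \ref{sec:results} states the main results, Section \ref{sec:impl} applies them to standard responses, and Section \ref{sec:disc} discusses their scope. All proofs are in the supplementary material.

\subsection{Notations}
Constants $c,C,c_1,C_1,\dots$ are positive, and $c,C$ may change from line to line. They may depend on the response family, the links, the prior and other fixed parameters, but not on $n$, $q$ or $b$. The symbols $\lesssim$ and $\asymp$ hide such constants. A \emph{box} is a product of intervals in $[0,1]^q$, and $\mF_N$ is the set of linear combinations of at most $N$ box indicators. Every forest with at most $N$ leaves in total belongs to $\mF_N$. We write $\Delta_h\phi(z)=\phi(z+h)-\phi(z)$, and $\Delta_h^k$ for the $k$-th iterate. The standard normal and logistic distribution functions are $\Phi$ and $\sigma$.

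\section{The Generalized BART Prior}\label{sec:prior}

Let $\{P_u:u\in\R\}$ be an exponential family with densities $p_u(y)\propto e^{\theta(u)y}$ with respect to a fixed measure, where $\theta$ is continuous and strictly increasing. Let $\Psi(u)$ be the mean of $P_u$. As in \citet{saha}, we call $\Psi$ the link function. G-BART models $Y$ given $X=x$ by $P_{f(x)}$, where
\[
f(x)=\sum_{t=1}^T\sum_{k=1}^{K_t}\beta_{tk}\,\Ind\{x\in\Omega_{tk}\}
\]
and each $\{\Omega_{tk}\}_k$ is a tree partition. The total number of leaves is $N=\sum_tK_t$.

The observations $(X_i,Y_i)$, $i\le n$, are independent, and $X_i$ is uniform on $[0,1]^q$. The true response distribution belongs to the same family and has mean $\Psi_0(Z(x))$, where $\Psi_0$ takes values in the range of $\Psi$ and
\begin{equation}\label{eq:index}
Z(x)=\sum_{j=1}^q b_jg_j(x_j),\qquad \|b\|_2=1,\qquad g_j\text{ is 1-Lipschitz},\qquad \int_0^1g_j=0 .
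\end{equation}
The forest therefore has to estimate
\[
f_0=\phi\circ Z,\qquad \phi=\Psi^{-1}\circ\Psi_0 .
\]
The link is correct when $\phi$ is affine. We call $Z$ an \emph{additive index}. It is a \emph{linear index} if $g_j(x)=x-1/2$ for all $j$, which is the GLM case. We call $b$ \emph{dense} if $\lambda\le\sqrt q\,|b_j|\le1/\lambda$ for all $j$, with $\lambda\in(0,1]$ fixed. The normalization in \eqref{eq:index} keeps the variance of a linear index constant as $q$ grows. A fixed intercept and scale can be absorbed in $\Psi_0$. Since $|g_j|\le1/2$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\P(|Z(X)|>t)\le2e^{-2t^2},\qquad\text{and also}\qquad \|Z\|_\infty\le\sqrt q/2 .
\end{equation}
Throughout, the family, $\Psi$ and $\Psi_0$ are fixed, while $q$, $b$ and the $g_j$ may vary with $n$, subject to $\log q\lesssim\log n$.

\subsection{Prior on partitions}
The number of trees has the geometric prior $\pi(T)\propto e^{-C_TT}$, $T\ge1$, of \citet{rvdp}, which \citet{saha} also suggests for additive functions. Given $T$, the trees are independent. A node of depth $\ell$ that contains at least two observations is split with probability
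\[
\alpha(1+\ell)^{-\alpha'}\qquad\text{or}\qquad\alpha^{\ell+1},\qquad 0<\alpha<1,\ \alpha'>0 .
\]
These are the original choice of \citet{chipman} and the geometric decay proposed by \citet{rs}. Our results hold for both. The split variable is uniform on $\{1,\dots,q\}$. The split point is uniform on the observed values of that variable in the cell, excluding the largest.

\subsection{Prior on step heights}
Given the trees, the heights are independent copies of $\xi/s_T$, where $1\le s_T\le\sqrt T$. We require that $\xi$ has a density bounded below by $ce^{-Ct^2}$ and that $\P(|\xi|>t)\le Ce^{-ct}$. Gaussian and Laplace heights qualify, with or without the usual scaling by $\sqrt T$.

\subsection{Prior on the link}\label{sub:link}
The following extension is the subject of Theorem \ref{thm:learn}. Let $M=\sqrt{\log n}$. Independently of the forest, draw $J\ge1$ from a geometric distribution. Place $J+1$ equally spaced knots on $[-M,M]$, including the endpoints, and give them independent $N(0,1)$ values $\gamma=(\gamma_0,\dots,\gamma_J)$. Let $\omega$ be their linear interpolant, extended by constants outside $[-M,M]$. The \emph{learned-link model} has the predictor $F=\omega\circ f$, so that its link is $\Psi\circ\omega$. For ordinary G-BART we write $F=f$, $J=0$ and $\gamma=0$.

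\section{Posterior Concentration}\label{sec:conc}

Let $H^2(u,v)=\int(\sqrt{p_u}-\sqrt{p_v})^2$ and $K(u,v)=\int p_u\log(p_u/p_v)$. We measure error by
\[
\mH(F,f_0)=\Big(\int_{[0,1]^q}H^2\big(F(x),f_0(x)\big)\,dx\Big)^{1/2}.
\]
This is the Hellinger distance between the joint laws of $(X,Y)$. It does not depend on the parametrization, so it allows different links to be compared.

Write $\Pi$ for the prior and $\Pi_n$ for the posterior. All limits of posterior probabilities are in probability under the true distribution. The posterior \emph{concentrates at rate} $\eps_n$ if $\Pi_n(\mH(F,f_0)>C\eps_n)\to0$ for some $C$. Upper bounds alone cannot show that one link is worse than another. We therefore call $\eps_n$ the \emph{exact rate up to} $n^{o(1)}$ if
\begin{equation}\label{eq:exact}
\Pi_n\big(n^{-\eta}\eps_n\le\mH(F,f_0)\le n^{\eta}\eps_n\big)\to1\qquad\text{for every }\eta>0 .
\end{equation}

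Our upper bounds follow the prior mass and testing method of \citet{gvdv}. We use one-sided tests, so that a link which grows quickly far from the truth causes no difficulty (Lemma \ref{lem:post}). The same lemma bounds the number of leaves under the posterior. The lower bounds then follow by showing that no forest of that size is more accurate.

\section{Main Results}\label{sec:results}

We use two assumptions, each with some constant $A\ge1$. The first concerns the response distribution.

\paragraph{Assumption 1:} The function $\phi$ is continuously differentiable, with $|\phi'(z)|\le e^{A(1+|z|)}$. For all real $z,z',u,u'$ and all $|t|\le1$,
\begin{enumerate}
\item[(a)] $H(\phi(z),u)\ge e^{-A(1+z^2)}\min\{|u-\phi(z)|,1\}$;
\item[(b)] $|H(\phi(z),u)-H(\phi(z),u')|\le e^{A(1+z^2)}|u-u'|$;
\item[(c)] $K(\phi(z),\phi(z')+t)\le e^{A(1+|z|+|z'|)}\{(z-z')^2+t^2\}$.
\end{enumerate}

The second says that the two links are analytic and differ in an essential way.

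\paragraph{Assumption 2:} The function $\phi$ extends holomorphically to the strip $|\im z|\le1/A$, where $|\phi(z)|\le e^{A(1+|z|)}$. It can be continued analytically along every path that avoids some closed discrete set $E\subset\CC\setminus\R$. It is not the restriction of an entire function.

\medskip
Both assumptions are preserved, with a new $A$, when $\Psi_0(z)$ is replaced by $\Psi_0(a_0+a_1z)$ with $a_1\neq0$. Lemma \ref{lem:examples} verifies them for probit/logit and log/softplus.

\subsection{Results on the Exact Rate}

Order the coefficients so that $|b|_{(1)}\ge\dots\ge|b|_{(q)}$, and put
\[
V(b)=\max_{1\le k\le q}\ k!\,|b|_{(1)}\cdots|b|_{(k)} .
\]
Under Assumption 2 the $k$-th derivative of $\phi$ has size about $k!$, so $V(b)$ measures the strongest interaction that the wrong link creates. The inequality of arithmetic and geometric means and $(k/e)^k\le k!\le k^k$ give
\begin{equation}\label{eq:V}
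q^{-1/2}\le V(b)\le\sqrt{q!}\quad\text{always},\qquad V(b)\ge(\lambda/\sqrt e)^q\sqrt{q!}\quad\text{for dense }b .
\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumptions 1 and 2 hold and let the index be linear. Suppose that either $q=o(\log n)$ or $b$ is dense. Then the G-BART posterior satisfies \eqref{eq:exact} with
\[
\eps_n=\min\{1,V(b)/n\}^{1/3}.
\]
For dense $b$, one may replace $V(b)$ by $\sqrt{q!}$. In that case, if $q\log q/\log n\to\vartheta\in[0,\infty]$, the exact rate up to $n^{o(1)}$ is
\[
n^{-(1-\vartheta/2)_+/3}.
\]
When $q=o(\log n)$, the upper bound in \eqref{eq:exact} holds for every additive index.
\end{theorem}
\begin{proof}See Section \ref{sub:pf-exact}.\end{proof}

\subsection{Results on Polynomial Sample Sizes}

Let $d$ be the degree of $\phi$ if it is a polynomial, and let $d=\infty$ otherwise. The next result does not need Assumption 2.

\begin{theorem}\label{thm:degree}
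Let Assumption 1 hold and let $d\ge1$.
\begin{enumerate}
\item[(i)] If $d<\infty$ and $q^d\le n$, then for every additive index the G-BART posterior concentrates at rate $(q^d/n)^{1/(d+2)}\log n$. For the true link this is $(q/n)^{1/3}\log n$.
\item[(ii)] Let the index be linear with dense $b$, and let $n\le q^\kappa$ for a fixed $\kappa<d$. Then there is $c>0$ such that $\Pi_n(\mH(f,f_0)\le c)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sub:pf-degree}.\end{proof}

Hence, for a dense linear index and $n=q^\kappa$, G-BART is consistent when $\kappa>d$ and inconsistent when $\kappa<d$.

\subsection{Results on a Learned Link}

\begin{theorem}\label{thm:learn}
Let Assumption 1 hold and let $q\le n$. For every additive index and every $\eta>0$, the posterior of the learned-link model of Section \ref{sub:link} concentrates at rate $n^\eta(q/n)^{1/3}$.
\end{theorem}
\begin{proof}See Section \ref{sub:pf-learn}.\end{proof}

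\subsection{Results on the Size of Forests}

The lower bounds above come from the following deterministic theorem. It places no restriction on the number of trees, their depths, the split points or the heights.

\begin{theorem}\label{thm:size}
Let Assumption 1 hold, let the index be linear, and let $f\in\mF_N$.
\begin{enumerate}
\item[(i)] Under Assumption 2, for all $q$ and $b$,
\[\mH(f,f_0)\ge e^{-Cq}\min\{1,V(b)/N\}.\]
\item[(ii)] Under Assumption 2, for dense $b$, $q\ge16$ and every integer $1\le k\le q/4$,
\[\mH(f,f_0)\ge e^{-Ck}\min\{1,q^{k/2}/N\}.\]
\item[(iii)] For every $0<\kappa<d$ there are $c>0$ and $q_0$ such that $\mH(f,f_0)>c$ whenever $b$ is dense, $q\ge q_0$ and $N\le q^\kappa$.
\end{enumerate}
The constant $C$ does not depend on $k$ or $N$.
\end{theorem}
\begin{proof}See Section \ref{sub:pf-size}.\end{proof}

\section{Implications}\label{sec:impl}

\paragraph{Classification:} Let the data follow a logistic regression with dense coefficients, and fit probit BART. By Theorem \ref{thm:exact}, the posterior has no polynomial rate once $q!\ge n^2$. By Theorem \ref{thm:degree}, it is inconsistent when $q\asymp n^\delta$, however small $\delta>0$ is. The same prior with the logit link is consistent for every $\delta<1$. If the data follow a probit regression, the roles are reversed.

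This inconsistency is not caused by the prior on $T$. A tree with nonempty leaves has at most $n$ of them, so Theorem \ref{thm:size}(iii) also applies when $T$ is fixed or grows polynomially in $n$. It applies equally to boosted ensembles of polynomial size that use the wrong link.

\paragraph{Count Regression:} The same conclusions hold for Poisson responses with the log and softplus links. So the link does change the rate, as \citet{saha} suspected, but neither link is better in general. For a dense GLM with $q\asymp n^\delta$ and $0<\delta<1$, each is consistent on its own model and inconsistent on the other's. In fixed dimension both attain the exponent $1/3$ on both models.

The rapid growth of the exponential is harmless in itself. Let $q$ be fixed, let $\Psi=\exp$, and let $f_0$ be a fixed $\nu$-H\"older function with $\nu\le1$. Apply Lemma \ref{lem:post} with $\phi(z)=z$, $Z=f_0$ and one dyadic tree with $m^q$ cubic leaves, for which $D_n\lesssim m^q+nm^{-2\nu}$. This gives the near-minimax rate $n^{-\nu/(2\nu+q)}\log n$ for the log link, a case left open by \citet{saha}. \citet{ji} obtain near-minimax rates for a single Poisson tree in empirical $L_1$ distance.

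\paragraph{Continuous Regression:} For Gaussian responses with unit variance and the identity link, $\phi=\Psi_0$ and the truth is a single-index model. Theorem \ref{thm:exact} then gives the exact rate of BART at one logistic neuron $\sigma(Z(x))$. Theorem \ref{thm:degree} shows that a polynomial of degree $d$ in a dense linear index has sample size exponent exactly $d$.

\paragraph{Generalized Additive Models:} The minimax rate over the indices \eqref{eq:index} is no faster than the univariate Lipschitz rate $n^{-1/3}$. The true link attains it up to $n^{o(1)}$ whenever $q=n^{o(1)}$. By Theorem \ref{thm:exact} and \eqref{eq:V}, a wrong link satisfying Assumptions 1 and 2 attains $n^{-1/3+o(1)}$ along every sequence of additive indices if and only if $q\log q=o(\log n)$.

\section{Discussion}\label{sec:disc}

A forest can absorb a wrong link, but for the analytic pairs studied here a dense GLM makes it pay a factor of about $\sqrt{q!}$ in sample size. Learning the link removes this factor at the cost of one additional univariate function.

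Our results have several limits. The exact rates ignore factors $n^{o(1)}$, which include $e^{O(q)}$ when $q=o(\log n)$, so they do not predict the error at a given small $q$. The limiting error in Theorem \ref{thm:degree}(ii) can be small when the two links are numerically close, as probit and logit are. The boundary case $\kappa=d$ is not settled. The lower bounds concern posterior draws, and we do not prove them for the posterior mean of the response. It would also be useful to treat dependent covariates in high dimension, and soft or oblique splits, to which Theorem \ref{thm:size} does not apply.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}

\section{Preliminary Results with Proof}

\subsection{A posterior bound}

\begin{lemma}\label{lem:post}
Let Assumption 1(b) hold and let $f_0=\phi\circ Z$, where $Z$ is any measurable function with $\P(Z(X)^2>\log n)\le2n^{-2}$. In either model of Section \ref{sec:prior}, let $F^*$ be a non-random predictor with $T^*$ trees of depth $O(\log n)$, arbitrary split points, $N^*$ leaves, heights $\beta^*$ and link parameters $(J^*,\gamma^*)$. Put
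\[
D_n=N^*+J^*+T^*\|\beta^*\|_2^2+\|\gamma^*\|_2^2+n\int\sup_{|t|\le1/n}K\big(f_0(x),F^*(x)+t\big)\,dx ,
\]
and suppose that $\log D_n\lesssim\log n$. Then, for some $C$,
\[
\Pi_n\Big(N\le CD_n\log n,\ \ \mH^2(F,f_0)\le CD_n(\log n)^2/n\Big)\to1 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda(F)=\prod_ip_{F(X_i)}(Y_i)/p_{f_0(X_i)}(Y_i)$.

\emph{Prior concentration.} Almost surely the covariates have no ties. Modify each tree of $F^*$ from the root down. If a split sends all observations in its cell to one side, delete it together with the empty branch. Otherwise, move its split point to the largest observed value that it sends left. The new tree is in the support of the prior and has the same values at the $X_i$. Its depth has not increased, and its heights are a subvector of the old ones. Each split has prior probability at least $n^{-C}$, and each leaf stays unsplit with probability at least $1-\alpha$.

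Let $\mathcal B$ be the event that the trees are these, that $J=J^*$, and that all heights and knot values are within $n^{-C_1}$ of their targets. Both $T^*$ and the Lipschitz constant of $\omega^*$ are polynomially bounded. So for large $C_1$ we have $\max_i|F(X_i)-F^*(X_i)|\le1/n$ on $\mathcal B$. A height has density at least $ce^{-CT^*t^2}$, and hence $\Pi(\mathcal B)\ge e^{-CD_n\log n}$.

Given the design, $\E(\log\Lambda)_+\le\E\Lambda=1$, so $\E(\log\Lambda)_-\le1+\sum_iK(f_0(X_i),F(X_i))$. Thus $\int(\log\Lambda)_-\,d\Pi(\cdot\mid\mathcal B)$ has expectation at most $2D_n$. By the inequalities of Jensen and Markov, with probability at least $1-2/\log n$,
\begin{equation}\label{eq:evidence}
\int\Lambda\,d\Pi\ge e^{-u_n},\qquad u_n=C_2D_n\log n .
\end{equation}

\emph{Prior decay.} From some fixed depth $\ell_0$ on, the split probability is at most $1/4$. The leaf count $K_t$ is therefore dominated, for every design, by the total leaf count of $2^{\ell_0}$ subcritical binary Galton--Watson trees. This count has an exponential moment. For small $c$ we get $\E e^{cK_t}\le e^{C_T/2}$, and so $\Pi(N+J>k)\le Ce^{-ck}$ after reducing $c$ if necessary. Let $k_n=\lceil C_3u_n\rceil$. Let $\mathcal S$ be the set on which $N+J\le k_n$ and all heights and knot values lie in $[-k_n,k_n]$. For large $C_3$ we have $\Pi(\mathcal S^c)\le e^{-2u_n}$. By \eqref{eq:evidence} and Fubini's theorem given the design, $\Pi_n(\mathcal S^c)\to0$. This proves the bound on $N$.

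\emph{Entropy.} Enlarge $\mathcal S$ by allowing all split points in $[0,1]$, so that it no longer depends on the design. Put two members in the same class if they have the same $T$, $J$, tree shapes and split variables, and if their split points, heights and knot values agree after rounding down to multiples of $\delta=n^{-C_4}$. There are at most $e^{Ck_n\log n}$ classes. Outside at most $k_n$ slabs of width $\delta$, any two members of a class differ by at most $(1+k_n^3)\delta$. Let $G$ be the set of $x$ outside these slabs with $Z(x)^2\le\log n$. Take $C_4$ so large that $(1+k_n^3)\delta\le\delta'=n^{-A-2}$ and that $G^c$ has measure at most $1/n$.

Fix a member $F_1$ of the class. For $x\in G$, let $\widetilde F(x)$ be the point of $[F_1(x)-\delta',F_1(x)+\delta']$ nearest to $f_0(x)$. Off $G$, put $\widetilde F=f_0$. For every $F$ in the class and every $x$, the value $\widetilde F(x)$ lies between $f_0(x)$ and $F(x)$. By Assumption 1(b) and $H^2\le2$, for large $n$,
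\begin{equation}\label{eq:bracket}
\mH(\widetilde F,f_0)\ge\mH(F,f_0)-2/\sqrt n .
\end{equation}

\emph{Tests.} Let $n\eps^2=C_5k_n\log n$. Call a class \emph{far} if it contains some $F$ with $\mH(F,f_0)>\eps$. For such a class, \eqref{eq:bracket} gives $\mH(\widetilde F,f_0)\ge\eps/2$. By Chernoff's bound, $S=\sum_iH^2(\widetilde F(X_i),f_0(X_i))$ is at least $n\eps^2/8$, except with probability $e^{-n\eps^2/64}$. For large $C_5$ this holds for all far classes at once, with probability tending to one. Condition on such a design.

The test that rejects when $\Lambda(\widetilde F)\ge1$ has type I error at most $\E\Lambda(\widetilde F)^{1/2}\le e^{-S/2}$. For the type II error, suppose that $u_0\le v\le u$. Then $p_{u_0}/p_v$ is non-increasing in $y$, and $P_u$ is stochastically larger than $P_v$. Hence
\[
\int\sqrt{p_{u_0}/p_v}\,dP_u\le\int\sqrt{p_{u_0}/p_v}\,dP_v=1-H^2(u_0,v)/2 .
\]
The same holds if $u_0\ge v\ge u$. So the type II error is at most $e^{-S/2}$ under every $F$ in the class.

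Let $\psi$ be the maximum of these tests over the far classes. Then $\E\psi\le e^{Ck_n\log n-n\eps^2/16}$, and
\[
\E\Big[(1-\psi)\int_{\mathcal S\cap\{\mH>\eps\}}\Lambda\,d\Pi\Big]\le e^{-n\eps^2/16}.
\]
For large $C_5$, these bounds and \eqref{eq:evidence} complete the proof.
\end{proof}

Under Assumption 1, for an additive index, the constant forest $F^*=\phi(0)$ has $D_n\lesssim n$ by (c) and \eqref{eq:hoeff}. Therefore the G-BART posterior always satisfies
\begin{equation}\label{eq:crude}
\Pi_n(N\le Cn\log n)\to1 .
\end{equation}

\subsection{Properties of the links}

\begin{lemma}\label{lem:examples}
Assumption 1 holds for Bernoulli responses with $\Psi,\Psi_0\in\{\sigma,\Phi\}$, and for Poisson responses with $\Psi,\Psi_0\in\{e^z,\log(1+e^z)\}$. In both cases Assumption 2 holds if $\Psi\ne\Psi_0$. For $P_u=N(u,1)$, Assumption 1 holds whenever its condition on $\phi'$ does, and $\phi=\sigma$ satisfies both assumptions.
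\end{lemma}

\begin{proof}
We begin with Assumption 2 for the four pairs.

If $\phi(z)=\log\log(1+e^z)$, then $\re\log(1+e^z)\ge\log(1+\re e^z)>0$ on $|\im z|\le1$. So $\phi$ is holomorphic and $O(1+|z|)$ there. No branch of $\log(1+e^z)$ vanishes, so we may take $E=i\pi(2\mathbb Z+1)$. The identity $\exp(e^\phi)=1+e^z$ shows that $\phi$ is not entire, because its right side has zeros.

If $\phi(z)=e^z+\log(1-\exp(-e^z))$, then on $|\im z|\le1$ the argument of the logarithm has modulus at most $2$ and real part at least $1-\exp(-\re e^z)>0$. This gives the growth bound. Take $E=\{z:e^z\in2\pi i\mathbb Z\}$. Since $e^\phi=\exp(e^z)-1$ has zeros, $\phi$ is not entire.

If $\phi(z)=\log\Phi(z)-\log\Phi(-z)$, let $E$ be the zero set of $\Phi(z)\Phi(-z)$. If $\phi$ were entire, then $\Phi=\sigma\circ\phi$ would omit $0$ and $1$, contrary to Picard's theorem. Write $\Phi(-z)=(2\pi)^{-1/2}e^{-z^2/2}R(z)$, where $R(z)=\int_0^\infty e^{-zt-t^2/2}dt$. For $x\ge-1$ and $|y|\le1$,
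\[
|\Phi(x+iy)/\Phi(x)-1|\le C|y|,\qquad|R(x+iy)/R(x)-1|\le C|y|,\qquad R(x)\asymp(2+x)^{-1}.
\]
As $\phi$ is odd, it is holomorphic and $O(1+|z|^2)$ on a thin strip.

If $\phi=\Phi^{-1}\circ\sigma$, we use that the entire function $\Phi$ has no critical points and that its only finite asymptotic values are $0$ and $1$. It is therefore a covering map over $\CC\setminus\{0,1\}$ \citep[Chapter XI]{nevanlinna}. Since $\sigma$ omits $0$ and $1$, the function $\phi$ continues along every path that avoids the poles $E=i\pi(2\mathbb Z+1)$ of $\sigma$. It is not entire, because $\Phi\circ\phi=\sigma$. On $|\im z|<\pi$ it is single-valued, and it is injective because $\sigma$ is. The map $\tanh(z/4)$ sends this strip conformally onto the unit disc. Koebe's growth theorem \citep[Chapter 2]{duren} gives $|\phi(z)|\lesssim(1-|\tanh(z/4)|)^{-2}\lesssim e^{|z|}$ on $|\im z|\le1$.

In all four cases, the bound on $\phi'$ follows from Cauchy's estimate. It is trivial when $\Psi=\Psi_0$. We turn to (a)--(c).

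For Bernoulli responses with either link, the second derivative of $-\log\Psi(\pm u)$ lies in $[0,1]$. So $H^2(u,v)\le K(u,v)\le(u-v)^2/2$, which gives (b) and (c). For $|u-u_0|\le1$, both links satisfy
\[
-\log\Psi'(u)\lesssim1-\log\min\{\Psi(u_0),1-\Psi(u_0)\}.
\]
At $u_0=\phi(z)$ we have $\Psi(u_0)=\Psi_0(z)$, and the right side is $O(1+z^2)$. Now (a) follows from $H(u_0,u)\ge|\Psi(u)-\Psi(u_0)|$.

For Poisson laws with means $\mu,\mu'$, we have $K\le\frac12\max(\mu,\mu')\log^2(\mu/\mu')$ and $H=\chi(|\sqrt\mu-\sqrt{\mu'}|)$, where $\chi(t)=(2-2e^{-t^2/2})^{1/2}$. Here $\chi(t)\gtrsim\min(t,1)$ and $0\le\chi'(t)\lesssim1/(1+t)$. Both links satisfy $1-e^{-\Psi}\le\Psi'\le\Psi$. So $\log\Psi$ and $\log\Psi_0$ are 1-Lipschitz, which gives (c). For $|u-\phi(z)|\le1$ we get $|\log\Psi(u)|\le C+|z|$, and thus $(\sqrt\Psi)'(u)\ge e^{-C(1+|z|)}$. This gives (a). Finally, $(\sqrt\Psi)'\le\sqrt\Psi/2$ yields $|\partial_uH(\phi(z),u)|\lesssim1+\sqrt{\Psi_0(z)}$, which gives (b).

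For $N(u,1)$, use $H(u,v)=\chi(|u-v|/2)$ and $K(u,v)=(u-v)^2/2$. The function $\sigma$ is meromorphic, has poles, and is bounded on $|\im z|\le1$.
\end{proof}

Under Assumption 2, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\phi^{(k)}(z)|\le C^{k+1}k!\,e^{A|z|},\qquad z\in\R,\ k\ge0 .
\end{equation}
The next lemma is a converse for finite differences of every order. Its first step is Ostrowski's classical overconvergence argument. Let $I=[-1/30,1/30]$.

\begin{lemma}\label{lem:diff}
Under Assumption 2 there is $c_0\in(0,1)$ with the following property. For all integers $k,m\ge1$, there are $0<h\le1/(15km)$ and a subinterval of $I$ of length at least $c_0^k$ on which $|\Delta_h^k\phi|\ge(c_0/m)^k$.
\end{lemma}

\begin{proof}
Let $e_k>0$ be the uniform distance on $I$ from $\phi$ to the polynomials of degree less than $k$. We claim that $\inf_ke_k^{1/k}>0$. If not, then along a subsequence there are polynomials $p_k$ of degree less than $k$ with $\sup_I|p_k-\phi|^{1/k}\to0$. We use two facts from \citet{ransford}. By Bernstein's lemma, $|p_k|\le C^k$ on each compact subset of $\CC$. By the two-constants theorem, if holomorphic functions $r_k$ on a disc satisfy $|r_k|\le C^k$, and $|r_k|^{1/k}\to0$ uniformly on a segment in the disc, then $|r_k|^{1/k}\to0$ locally uniformly in the disc.

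Take a circle about $0$ that avoids $E$. Continue $\phi$ from $0$ along the real axis to the circle, and then once around it. This uses a finite chain of overlapping discs carrying bounded holomorphic functions. Applying the two facts to one disc after another shows that $p_k$ converges to the continuation, locally uniformly in each disc. So $p_k$ converges uniformly on the circle and, by the maximum principle, inside it. The circle can be arbitrarily large, so $\phi$ extends to an entire function. This contradiction proves the claim.

Whitney's inequality with the constant of \citet{sendov} states that
\[
e_k\le6\max\{|\Delta_h^k\phi(z)|:h\ge0,\ [z,z+kh]\subset I\}.
\]
Hence $|\Delta_{h_0}^k\phi(z_0)|\ge c^k$ for some $h_0>0$ and $z_0$ with $[z_0,z_0+kh_0]\subset I$. Put $h=h_0/m$. Then $\Delta^k_{h_0}\phi(z_0)$ is a sum of $m^k$ values of $\Delta_h^k\phi$ at points of $I$. So $|\Delta_h^k\phi(z_1)|\ge(c/m)^k$ for some $z_1\in I$. By \eqref{eq:cauchy},
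\[
\sup_I|(\Delta_h^k\phi)'|\le h^k\sup_{|z|\le1}|\phi^{(k+1)}(z)|\le(C/m)^k .
\]
Thus $|\Delta^k_h\phi|\ge(c/m)^k/2$ at all points of $I$ within $(c/C)^k/2$ of $z_1$.
\end{proof}

\subsection{Approximation by forests}

The upper bound is the construction of \citet{smolyak}, with the dependence on $q$ made explicit.

\begin{lemma}\label{lem:grid}
Let Assumption 2 hold, let the index be additive, and let $\eta\in(0,1)$. There is $C_\eta$ such that, for every integer $L\ge0$, some forest $f^*$ with at most $C_\eta^q2^{\eta L}$ trees of depth at most $L$, and with heights bounded by $e^{Cq}$, satisfies
\[
\|f^*-f_0\|_\infty\le C_\eta^q\,V(b)\,2^{-(1-\eta)L}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf P_l$ average a function on $[0,1]$ over the dyadic intervals of length $2^{-l}$. Put $\mathsf Q_0=\mathsf P_0$ and $\mathsf Q_l=\mathsf P_l-\mathsf P_{l-1}$. For $\mathbf l\in\{0,1,\dots\}^q$, let $f_{\mathbf l}=(\mathsf Q_{l_1}\otimes\dots\otimes\mathsf Q_{l_q})f_0$. This is a single tree of depth $|\mathbf l|=\sum_jl_j$.

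For $l\ge1$, the operator $\mathsf Q_l$ takes half the difference between the averages over two sibling intervals. Hence $\|f_{\mathbf l}\|_\infty\le\|f_0\|_\infty\le e^{Cq}$. Also, with $S=\{j:l_j\ge1\}$, each value of $f_{\mathbf l}$ is $\pm2^{-|S|}$ times an average of mixed differences of $f_0$ with steps $2^{-l_j}$, $j\in S$. Since $Z$ is additive, these are differences of $\phi$ of order $|S|$, with steps at most $|b_j|2^{-l_j}$ in size. By \eqref{eq:hoeff}, \eqref{eq:V} and \eqref{eq:cauchy},
\[
\|f_{\mathbf l}\|_\infty\le e^{Cq}\,|S|!\prod_{j\in S}\big(|b_j|2^{-l_j}\big)\le e^{C'q}\,V(b)\,2^{-|\mathbf l|}.
\]
As $f_0$ is continuous, $f_0=\sum_{\mathbf l}f_{\mathbf l}$ uniformly. Take $f^*=\sum_{|\mathbf l|\le L}f_{\mathbf l}$. The bounds on the number of trees and on the error both follow from $\sum_{\mathbf l}2^{-\eta|\mathbf l|}=(1-2^{-\eta})^{-q}$.
\end{proof}

For the lower bound we construct a random $k$-dimensional parallelepiped with nearly uniform vertices. The alternating sum of a small forest over the vertices is usually exactly zero, whereas that of $f_0$ is not.

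\begin{lemma}\label{lem:blocks}
Let Assumptions 1 and 2 hold and let the index be linear. Let $B_1,\dots,B_k$ be disjoint sets of coordinates. Suppose that each is a disjoint union of $s$ groups of size $w$, where either $s=w=1$ or $w\ge2$. Put $a_i=\min_{j\in B_i}|b_j|$, $a=\min_ia_i$ and $W=\prod_{i=1}^k(kswa_i)$, and assume $a>0$. Then every $f\in\mF_N$ satisfies
\[
\mH(f,f_0)\ge e^{-Ck-2ks/w}\min\{1,(ksa)^k,W/N\},
\]
where $C$ does not depend on $k,s,w$ or $N$.
\end{lemma}

\begin{proof}
By reflecting coordinates, assume that all $b_j\ge0$. Let $m\ge\max\{1,1/(ksa)\}$ be an integer, to be chosen later. Take $h$ from Lemma \ref{lem:diff}, and note that $\delta_i=h/(sa_i)\le1/8$.

Choose one \emph{active} coordinate uniformly from each group, independently. Given these choices, let $U$ have independent coordinates, uniform on $[3/8,5/8]$ if active and on $[0,1]$ otherwise. Let $v_i$ be the vector with entry $h/(sb_j)\le\delta_i$ at each active $j\in B_i$, and zero elsewhere. For $e\in\{0,1\}^k$ define
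\[
U^e=U+\sum_ie_iv_i,\qquad \Delta f=\sum_e(-1)^{k-|e|}f(U^e).
\]
Each $v_i$ increases $Z$ by exactly $h$, so $\Delta f_0=\Delta_h^k\phi(Z(U))$.

\emph{Step 1: the vertices are nearly uniform.} The density of $U^e$ is a product over the $ks$ groups. Each factor has the form $(4/w)\sum_j\Ind\{x_j\in I_j'\}$, where $j$ runs over the group and the $I_j'$ are fixed intervals of length $1/4$. The square of this factor integrates to $1+3/w$. By Cauchy--Schwarz, every set $G$ of Lebesgue measure $|G|$ satisfies
\begin{equation}\label{eq:density}
\P(U^e\in G)\le e^{2ks/w}|G|^{1/2}.
\end{equation}

\emph{Step 2: the difference of a forest usually vanishes.} Consider a box $\prod_jI_j$, and let $R_i(x)=\prod_{j\in B_i}\Ind\{x_j\in I_j\}$. The alternating sum of the box indicator contains the factor $\prod_i\{R_i(U+v_i)-R_i(U)\}$, whose $k$ terms are independent. We claim that
\begin{equation}\label{eq:cross}
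\P\big(R_i(U+v_i)\ne R_i(U)\big)\le32\,\delta_i/w .
\end{equation}
Given that $j\in B_i$ is active, its shift changes $\Ind\{U_j\in I_j\}$ with probability at most $8\delta_i$. This settles the case $s=w=1$.

Now let $w\ge2$. Call $j\in B_i$ \emph{cut} if $I_j$ does not contain $[3/8,3/4]$. A cut coordinate has $|I_j|\le3/4$, and only cut coordinates can change their indicator. The event in \eqref{eq:cross} requires that some active cut coordinate changes its indicator, and that all inactive cut coordinates lie in their intervals. In a group with $r'$ cut coordinates, the second requirement has probability at most
\[
\Big(1-\frac{r'}w\Big)\Big(\frac34\Big)^{r'}+\frac{r'}w\Big(\frac34\Big)^{r'-1}
=\Big(\frac34\Big)^{r'}\Big(1+\frac{r'}{3w}\Big)\le\Big(\frac78\Big)^{r'}.
\]
Given that a specified cut coordinate of the group is active, it has probability at most $(3/4)^{r'-1}$. If $B_i$ has $r$ cut coordinates in all, a union bound over the one that changes gives $r(8\delta_i/w)(7/8)^{r-1}\le32\delta_i/w$. This proves \eqref{eq:cross}. Summing over the $N$ boxes and using $h\le1/(15km)$, we obtain
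\begin{equation}\label{eq:vanish}
\P(\Delta f\ne0)\le(3/m)^kN/W .
\end{equation}

\emph{Step 3: the difference of $f_0$ is often large.} Given the active coordinates, $Z(U)$ is a sum of independent centered uniform variables. It has a symmetric log-concave density, a variance $v\in[1/192,1/12]$, and fourth moment at most $3v^2$. The inequalities of Paley--Zygmund and Chebyshev give
\[
\P\big(\sqrt v/2\le|Z(U)|\le4\sqrt v\big)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18 .
\]
By unimodality, the density is at least $1/(56\sqrt v)\ge1/17$ on $[-\sqrt v/2,\sqrt v/2]$, which contains $I$. With $c_1=c_0/17$, Lemma \ref{lem:diff} yields
\begin{equation}\label{eq:large}
\P\big(Z(U)\in I,\ |\Delta f_0|\ge(c_0/m)^k\big)\ge c_1^k .
\end{equation}

\emph{Step 4: conclusion.} Choose
\[
m=\big\lceil\max\{1,\ 1/(ksa),\ (6/c_1)(N/W)^{1/k}\}\big\rceil ,
\]
so that the right side of \eqref{eq:vanish} is at most $c_1^k/2$. With probability at least $c_1^k/2$, the event in \eqref{eq:large} occurs and $\Delta f=0$. Then one of the $2^k$ vertices lies in
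\[
G=\big\{x:|Z(x)|\le1,\ |f(x)-f_0(x)|\ge(c_0/(2m))^k\big\}.
\]
So $\P(U^e\in G)\ge(c_1/2)^k/2$ for some $e$, and \eqref{eq:density} gives $|G|^{1/2}\ge e^{-Ck-2ks/w}$. By Assumption 1(a), $\mH(f,f_0)\ge e^{-2A}(c_0/(2m))^k|G|^{1/2}$. Substituting the value of $m$ proves the lemma.
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:size}}\label{sub:pf-size}

\paragraph{Part (i):} Let $k$ attain the maximum in $V(b)$. Apply Lemma \ref{lem:blocks} with $s=w=1$ to the $k$ largest coefficients. Then $W\ge V(b)$. If $k\ge2$, comparison with the term $k-1$ in the maximum gives $ka\ge1$. If $k=1$, then $a\ge q^{-1/2}$. Since $k\le q$, the claim follows.

\paragraph{Part (ii):} Take $s=\lceil\sqrt q/k\rceil$ and $w=\lfloor q/(ks)\rfloor$. Then $\sqrt q\le ks\le k+\sqrt q\le q/2$. Hence $w\ge2$ and $q/2\le ksw\le q$, so the groups can be formed. Moreover,
\[
ks/w\le2(ks)^2/q\le k+4,\qquad ksa\ge\lambda,\qquad W\ge(\lambda\sqrt q/2)^k .
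\]
Lemma \ref{lem:blocks} gives the claim.

\paragraph{Part (iii):} Suppose that the claim fails. Then there is a sequence with $q\to\infty$, dense $b$, $N\le q^\kappa$ and $f\in\mF_N$ along which $\mH(f,f_0)\to0$. By Assumption 1(a) and \eqref{eq:hoeff}, $f-f_0\to0$ in Lebesgue measure. Assume again that $b_j>0$. Put $r=\lfloor\kappa\rfloor+1$, so that $\kappa<r\le d$. We will show that $\phi$ is a polynomial of degree less than $r$, which is a contradiction.

Choose $\eta\in(0,1/2)$ with $r(1-2\eta)>\kappa$, and put
\[
\rho=q^{-\eta},\qquad\tau=\frac4{\rho\|b\|_1}\le\frac4\lambda\,q^{\eta-1/2}.
\]
Write $x_j=1/4+\xi_j/2+\zeta_j/4$, with $\xi_j\in[0,1]$ and $\zeta_j\in\{-1,1\}$. Generate a random restriction $\mR$ by independent choices as follows. Each coordinate is \emph{free} with probability $\rho$, every $\xi_j$ is uniform, and the sign $\zeta_j$ of each non-free coordinate is uniform. For fixed $t\in\R$ and large $q$, let $Q_t$ be the law under which $\mR$ is generated in this way and the free signs are then independent with mean $\tau t\in[-1/2,1/2]$. The law of $\mR$ does not depend on $t$.

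\emph{Step 1: the bias shifts the index.} Under $Q_t$, the point $x$ has density $\prod_j(1+4t\zeta_j/\|b\|_1)$. The square of this density integrates to at most $e^{16t^2/\lambda^2}$. So $f(x)-f_0(x)\to0$ in $Q_t$-probability. Write
\[
Z(x)=Z_\mR+\frac14\sum_{j\text{ free}}b_j\zeta_j ,
\]
where $Z_\mR$ depends only on $\mR$. Under $Q_t$, the second term has mean $t$ and variance at most $\rho/16$. Taking $t=0$ and using the central limit theorem, we see that $Z_\mR$ converges in law to $N(0,1/12)$. Since $\phi$ is continuous,
\begin{equation}\label{eq:shift}
f(x)-\phi(Z_\mR+t)\to0\quad\text{in $Q_t$-probability, for each fixed }t .
\end{equation}

\emph{Step 2: the restricted forest has bounded degree.} Given $\mR$, the indicator of a box $\prod_jI_j$ either vanishes identically or is a product of some number $D$ of factors $(1\pm\zeta_j)/2$ in distinct free signs. Let $\pi_j'$ be the probability, over $\xi_j$, that $I_j$ contains both possible values of $x_j$. Let $\pi_j$ be the probability that it contains exactly one. Then
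\[
\E\big[(2\rho)^{-D}\,\Ind\{\text{the box does not vanish}\}\big]
=\prod_j\Big\{\pi_j'+\pi_j\Big(\frac{1-\rho}2+\frac{\rho}{2\rho}\Big)\Big\}\le1 .
\]
Fix an integer $D_0>\kappa/\eta$. By Markov's inequality, all non-vanishing boxes of $f$ have $D\le D_0$, except with probability $N(2\rho)^{D_0}\to0$. We work on this event. There $f$ is a multilinear polynomial $\sum_S\hat f_\mR(S)\prod_{j\in S}\zeta_j$ in the free signs, with degree at most $D_0$ and at most $2^{D_0}N$ nonzero coefficients.

\emph{Step 3: from probability to moments.} For independent signs with means in $[-1/2,1/2]$, every polynomial $p$ of degree at most $D_0$ satisfies $\|p\|_4\le C^{D_0}\|p\|_2$, with $C$ absolute \citep[hypercontractivity;][Chapter 10]{odonnell}. By the Paley--Zygmund inequality, $|p|\ge\|p\|_2/2$ with probability at least $c(D_0)>0$. Apply this, given $\mR$, to $p=f-\phi(Z_\mR+t)$. By \eqref{eq:shift}, the conditional $L_2(Q_t)$ norm of $p$ tends to zero in probability. The conditional variance at $t=0$ and the conditional mean at general $t$ therefore satisfy
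\[
\sum_{S\ne\emptyset}\hat f_\mR(S)^2=o_P(1),\qquad
\phi(Z_\mR+t)=\sum_S\hat f_\mR(S)(\tau t)^{|S|}+o_P(1).
\]

\emph{Step 4: the high-degree terms are too few.} By Cauchy--Schwarz,
\[
\Big|\sum_{|S|\ge r}\hat f_\mR(S)(\tau t)^{|S|}\Big|^2\le2^{D_0}N(\tau t)^{2r}\sum_{S\ne\emptyset}\hat f_\mR(S)^2=o_P(1),
\]
because $N\tau^{2r}\lesssim q^{\kappa-r(1-2\eta)}\to0$. So for each fixed $t$ we have $\phi(Z_\mR+t)=p_\mR(t)+o_P(1)$, where $p_\mR$ is a polynomial of degree less than $r$ that depends only on $\mR$. Taking $t=0,h,\dots,rh$ gives $\Delta_h^r\phi(Z_\mR)=o_P(1)$ for every $h$. Since $Z_\mR$ has a non-degenerate normal limit and $\phi$ is continuous, $\Delta_h^r\phi$ vanishes identically for every $h$. A continuous function with this property is a polynomial of degree less than $r$, for instance by Whitney's inequality on each compact interval. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{sub:pf-exact}

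Every subsequence has a further subsequence in one of the following three cases. It suffices to treat each of them. In the first two, the upper bound does not use linearity of the index.

\emph{Case 1: $q=o(\log n)$ and $\eps_n\le n^{-c}$ for some $c>0$.} Here $V(b)=n\eps_n^3$, and $1\le n\eps_n^2\le n$ by \eqref{eq:V}. Choose $L$ with $2^L\le n\eps_n^2<2^{L+1}$. The forest $f^*$ in Lemma \ref{lem:grid} does not depend on $\eta$, and $C_\eta^q=n^{o(1)}$ for each $\eta$. So it satisfies
\[
T^*\le n^{o(1)},\quad N^*\le n^{1+o(1)}\eps_n^2,\quad\|\beta^*\|_\infty\le n^{o(1)},\quad\|f^*-f_0\|_\infty\le n^{o(1)}\eps_n\to0 .
\]
Assumption 1(c) with $z'=z$ and \eqref{eq:hoeff} give $D_n\le n^{1+o(1)}\eps_n^2$. By Lemma \ref{lem:post}, with posterior probability tending to one, $\mH(f,f_0)\le n^{o(1)}\eps_n$ and $N\le n^{1+o(1)}\eps_n^2$. For every forest of that size, Theorem \ref{thm:size}(i) gives
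\[
\mH(f,f_0)\ge n^{-o(1)}\min\{1,V(b)/(n\eps_n^2)\}=n^{-o(1)}\eps_n .
\]

\emph{Case 2: $q=o(\log n)$ and $\eps_n=n^{-o(1)}$.} The upper bound is trivial, as $\mH\le\sqrt2$. Since $V(b)\ge n^{1-o(1)}$, the lower bound follows from \eqref{eq:crude} and Theorem \ref{thm:size}(i).

\emph{Case 3: $b$ is dense and $q\ge c\log n$.} By \eqref{eq:V}, both $V(b)$ and $\sqrt{q!}$ eventually exceed $n$, so $\eps_n=1$. Let $k=\lceil4\log n/\log q\rceil$. Then $k=o(\log n)$, so $k\le q/4$ eventually, and $q^{k/2}\ge n^2$. By \eqref{eq:crude} and Theorem \ref{thm:size}(ii), $\mH(f,f_0)\ge e^{-Ck}=n^{-o(1)}$ with posterior probability tending to one.

In Cases 1 and 2, a dense $b$ has $V(b)=n^{o(1)}\sqrt{q!}$ by \eqref{eq:V}. The formula for the exponent follows from $\log q!=q\log q+O(q)$. \qed

\subsection{Proof of Theorem \ref{thm:degree}}\label{sub:pf-degree}

For (i), let $m=2^l\asymp(n/q^d)^{1/(d+2)}$ and put $Z_m(x)=\sum_jb_j(\mathsf P_lg_j)(x_j)$. The index $Z_m$ obeys the tail bound in \eqref{eq:hoeff}. The variables $(g_j-\mathsf P_lg_j)(X_j)$ are independent, centered and bounded by $1/m$. Hence
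\begin{equation}\label{eq:Zm}
\|Z-Z_m\|_4\lesssim1/m,\qquad\big\|e^{A(|Z|+|Z_m|)}\big\|_2\lesssim1 .
\end{equation}
Write $\phi(z)=\sum_{k\le d}\phi_kz^k$, and expand $F^*=\phi(Z_m)$ as a sum over tuples $(j_1,\dots,j_k)$ with $k\le d$. Each term is a tree of depth at most $dl$ with at most $m^d$ leaves. Its heights are bounded by $|\phi_kb_{j_1}\cdots b_{j_k}|$. Since $\|b\|_2=1$, we get $T^*\lesssim q^d$, $N^*\lesssim(qm)^d$ and $\|\beta^*\|_2^2\lesssim m^d$. By Assumption 1(c), Cauchy--Schwarz and \eqref{eq:Zm},
\[
D_n\lesssim(qm)^d+n/m^2\lesssim n/m^2 .
\]
Lemma \ref{lem:post} gives the rate $(\log n)/m$.

For (ii), choose $\kappa'\in(\kappa,d)$. By \eqref{eq:crude}, $\Pi_n(N\le q^{\kappa'})\to1$. Now apply Theorem \ref{thm:size}(iii) with $\kappa'$. \qed

\subsection{Proof of Theorem \ref{thm:learn}}\label{sub:pf-learn}

Take $Z_m$ as above, with $m\asymp(n/q)^{1/3}$. It is a forest with $T^*=q$, $N^*=qm$ and $\|\beta^*\|_2^2\le m$. Let $J^*=\lceil n^{1/3}\rceil$, let $\omega^*$ interpolate $\phi$ at the knots, and put $F^*=\omega^*\circ Z_m$. On $[-M,M]$, both $|\phi|$ and $|\phi'|$ are at most $n^{o(1)}$. So $\|\gamma^*\|_2^2\le n^{1/3+o(1)}$, and
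\[
\|F^*-\phi(\bar Z)\|_\infty\le n^{-1/3+o(1)},
\]
where $\bar Z$ is $Z_m$ truncated to $[-M,M]$. We have $|\bar Z|\le|Z_m|$ and $|Z-\bar Z|\le|Z-Z_m|+(|Z|-M)_+$. Also $\E(|Z|-M)_+^4\lesssim n^{-2}$ by \eqref{eq:hoeff}. Assumption 1(c) with $z'=\bar Z$ and \eqref{eq:Zm} now give
\[
D_n\lesssim qm+n/m^2+n^{1/3+o(1)}\le n^{1+o(1)}(q/n)^{2/3}.
\]
Lemma \ref{lem:post} completes the proof. \qed

\end{document}
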